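# A SHORT PROOF OF THE RNC APPROXIMATION THEOREMS FOR SET COVER AND COVERING INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rajagopalan and Vazirani that weighted set cover can be approximated within $16H_n$ in $\mathrm{RNC}^3$. The algorithm samples cost-effective sets with doubling probabilities, a schedule previously used for unit costs. The analysis rests on one observation: in expectation, what one phase covers pays for the next phase. The approximation guarantee holds on every run, and the time bound holds with high probability. The same lemma gives $O(\log n)$ approximations for set multicover and covering integer programs in $\mathrm{RNC}^3$, and for multiset multicover with polynomially bounded requirements in $\mathrm{RNC}^4$.

**Key words.** set cover, parallel algorithms, approximation, random sampling, covering integer programs

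## 1. Introduction.

An instance of *set cover* consists of $n$ elements and $m$ sets of elements, each set $S$ having a cost $c_S$. A cover is a collection of sets that together contain every element, and we want the cheapest one. Its cost is denoted OPT. We write $k$ for the size of the largest set, $N$ for the number of set-element incidences, $R$ for the bit length of the largest cost, and $H_k=1+1/2+\cdots+1/k$.

In *multiset multicover*, element $e$ must be covered $r_e$ times, set $S$ holds $m(S,e)$ copies of $e$, and no set may be used twice. *Set multicover* is the case $m(S,e)\in\{0,1\}$. A *covering integer program* minimizes $\mathbf c\cdot\mathbf z$ over nonnegative integer vectors with $M\mathbf z\ge\mathbf r$, all data being nonnegative.

The sequential greedy algorithm approximates set cover within $H_k$ [Jo74, Lo75, Ch79] and extends to multicover [Do82]. Berger, Rompel, and Shor [BRS89] first parallelized it. Rajagopalan and Vazirani [RV98, Theorem 4.1] showed how to find a cover of cost at most $16H_n\,\mathrm{OPT}$, in time $O(\log n\cdot\log nm\cdot\log nmR)$ with probability $1-1/n$. They also gave $\mathrm{RNC}^4$ algorithms for the three generalizations. Their proof lets elements vote for randomly ordered sets, establishes a correlation inequality between votes, and deduces that a potential function decays. Blelloch, Peng, and Tangwongsan [BPT11] refined this approach to obtain a $(1+\epsilon)H_n$ approximation for set cover with linear work.

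Closest to this paper are the works of Grunau, Mitrović, Rubinfeld, and Vakilian [GMRV20] and of Dhulipala, Dinitz, Łącki, and Mitrović [DDLM24]. They replace voting by sampling with geometrically increasing probabilities, and our sampling procedure is theirs. Both treat unit costs and bound the expected size of the cover, by estimating how many sets hit an element in the round in which it is first covered. In [GMRV20] this is done by reducing to a fixed sequence of degrees and bounding the resulting expression by induction. In [DDLM24] it is done by analyzing an adversarial sampling process. For the more general weighted submodular cover problem, Ran, Zhang, and Tang [RZT22] use two levels of bucketing and estimate marginal gains by sampling.

This paper replaces these analyses by a one-line comparison of two consecutive phases, inequality (3) below. It involves no element degrees, correlation inequality, or potential function, and the costs need no pruning. Sections 2–4 prove the main theorem of [RV98], with $15H_k$ in place of $16H_n$. Since (3) uses only the fact that a set becomes less useful as others are picked, sections 5 and 6 obtain the generalizations with no new probabilistic argument.

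## 2. Greedy set cover by prices.

We assume throughout that the instance is feasible, that $n,m\ge2$, and that the costs are positive integers. (Free sets are taken in advance, and denominators are cleared.) Logarithms are to base 2.

Suppose that some sets have been picked. Let $u$ be the number of uncovered elements, and let the *gain* $g(S)$ be the number of them in $S$. Let $\mathbf x$ be an optimal solution of the relaxation

$$\mathrm{LP}=\min\Big\{\sum_S c_Sx_S\;:\;\sum_{S\ni e}x_S\ge1\text{ for all }e,\ \ \mathbf x\ge0\Big\}\le\mathrm{OPT}.$$

Adding the constraints of the uncovered elements gives

$$u\le\sum_S x_S\,g(S).\tag{1}$$

An unpicked set is a *candidate at price $\pi$* if $c_S\le\pi g(S)$. We will double the price repeatedly, clearing out all candidates each time. As in [RV98], the scale is set by $\beta=\max_e\min_{S\ni e}c_S$. The constraint of the maximizing element shows that $\beta\le\mathrm{LP}$. The prices are $\pi_j=2^j\beta/n$ for $j\ge0$.

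The next two statements are a form of the usual greedy analysis.

**FACT 2.0.1.** *If $\pi_j=2^j\pi_0>0$ and the integers $v_j\in\{0,\dots,k\}$ satisfy $\pi_jv_j\le c$ for all $j$, then $\sum_j\pi_jv_j\le2cH_k$.*

*Proof.* The sum equals $\sum_{i=1}^k\sum_{j:\,v_j\ge i}\pi_j$. The prices in the $i$th inner sum are at most $c/i$, so they add up to at most $2c/i$. □

**LEMMA 2.0.2.** *Suppose that for $j=0,1,\dots$, iteration $j$ of an algorithm starts with $u_j$ uncovered elements, spends at most $3\pi_ju_j$, and leaves no candidate at price $\pi_j$. Then the algorithm finds a cover within $\lceil\log n\rceil+1$ iterations, at cost at most $15H_k\,\mathrm{LP}$.*

*Proof.* Once $\pi_j\ge\beta$, the cheapest set containing an uncovered element is a candidate. So no uncovered element survives iteration $\lceil\log n\rceil$.

Let $g_j(S)$ be the gain after iteration $j$. Either $S$ has been picked and has gain 0, or it is not a candidate. In both cases $\pi_jg_j(S)\le c_S$. By (1) and Fact 2.0.1,

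$$\sum_j\pi_ju_j=\beta+2\sum_j\pi_ju_{j+1}\le\beta+2\sum_Sx_S\sum_j\pi_jg_j(S)\le\beta+4H_k\,\mathrm{LP}.\tag{2}$$

The right-hand side is at most $5H_k\,\mathrm{LP}$. □

## 3. The key idea: each phase pays for the next.

It remains to clear out the candidates at price $\pi$ quickly while spending $O(\pi u)$. Picking all of them is too expensive, as they may be copies of one set. We use the schedule of [GMRV20].

> **SWEEP$(\pi,\ell)$.** For $p=2^{-\ell},2^{-\ell+1},\dots,1$, perform a *phase*: list the current candidates at price $\pi$, and pick each listed set independently with probability $p$.

For the analysis, imagine that the coins of a phase are tossed one at a time, in a fixed order, and that a set is added as soon as its coin succeeds. The list stays fixed during the phase, so the outcome is unchanged. The *yield* of a phase, or of the sweep, is the sum of the gains of the sets it picks, each measured just before the set is added. For set cover, the yield is the number of newly covered elements.

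We state the lemma for an arbitrary notion of gain, with candidates and yield defined as above.

**LEMMA 3.0.1.** *Suppose that the gains are determined by the sets picked so far, lie in $[0,u]$, and never increase during the sweep. Then* SWEEP$(\pi,\ell)$ *leaves no candidate, and*

$$E[\text{cost}]\le2\pi\,E[\text{yield}]+m2^{-\ell}\pi u.$$

*Proof.* The last phase picks all candidates, and no new ones can arise. A candidate costs at most $\pi u$, so the first phase has expected cost at most $m2^{-\ell}\pi u$.

Now condition on the history before a phase with $p<1$. Let $\mathcal L$ be its list and $\mathcal L'$ the list of the next phase. For $S\in\mathcal L$, let $g_S$ be the gain of $S$ just before its coin is tossed. As gains never increase, every $S\in\mathcal L'$ belongs to $\mathcal L$ and satisfies $c_S\le\pi g_S$. Hence

$$E[\text{cost of next phase}]=2p\,E\sum_{S\in\mathcal L'}c_S\;\le\;2\pi\sum_{S\in\mathcal L}p\,E[g_S]=2\pi\,E[\text{yield of this phase}].\tag{3}$$

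The last equality holds because $g_S$ is independent of the coin of $S$. Take expectations over the history and sum over the phases. □

Exposing a sample one coin at a time is a familiar device; see, for example, the sampling lemma of Karger, Klein, and Tarjan [KKT95]. The comparison between what a sample gains and the gains it leaves behind is a form of the concavity of the multilinear extension along nonnegative directions [CCPV11]. Related comparisons drive parallel algorithms for submodular maximization [CQ19, AFL+21]. What we add is the charge of each phase of the fixed schedule to its predecessor.

## 4. The algorithm for set cover.

The budget $3\pi u$ of Lemma 2.0.2 is known before an iteration starts. We can therefore run several sweeps and keep one that stays within it; see Figure 1. Testing a random choice and retrying goes back to [BRS89], where it is applied to single samples. Let $J=\lceil\log n\rceil+1$ be the bound on the number of iterations, and put $\ell=\lceil\log2m\rceil$ and $q=\lceil6\ln(nJ)\rceil$.

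> **SWEEP COVER**
>
> Set $\pi=\beta/n$.
>
> **Iteration** (repeat while the number $u$ of uncovered elements is positive):
>
> (a) Run $q$ independent trials of SWEEP$(\pi,\ell)$ in parallel, each starting from the current collection.
>
> (b) If some trial spent at most $3\pi u$, keep the sets picked by the first such trial. Otherwise return to (a).
>
> (c) Double $\pi$.

FIG. 1. *Set cover by repeated sweeps.*

### 4.1. Analysis of SWEEP COVER.

**4.1.1. Approximation guarantee.** A trial that is kept spends at most $3\pi u$ and leaves no candidate. By Lemma 2.0.2, there are at most $J$ iterations and the cover costs at most $15H_k\,\mathrm{LP}$, whatever the coins do.

**4.1.2. Running time.** The yield of a trial is at most $u$, so by Lemma 3.0.1 its expected cost is at most $\frac52\pi u$. By Markov's inequality it passes test (b) with probability at least $1/6$. All $q$ trials fail with probability at most $e^{-q/6}\le1/(nJ)$. So with probability at least $1-1/n$, no iteration repeats step (a), and the algorithm ends after $O(\log n\cdot\log m)$ consecutive phases.

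We count processors on a PRAM with concurrent reads and unit-cost arithmetic. A phase computes one sum for each element, and then one sum, one comparison, and one coin for each set. This is $O(N)$ operations, arranged in fixed trees of depth $O(\log nm)$. Evaluating the trees level by level, $N$ processors perform a phase of all $q$ trials in $O(q+\log nm)=O(\log nm)$ steps.

At the bit level a phase has depth $O(\log nmR)$, since comparison, multiplication, and iterated addition have circuits of logarithmic depth [Le92]. The same bounds hold for test (b). Computing $\beta$ takes $O(\log nm)$ levels of comparisons and is done once. This proves the main theorem, in either model.

**THEOREM 4.1.** *For weighted set cover, the output of* SWEEP COVER *always costs at most $15H_k\,\mathrm{LP}\le15H_n\,\mathrm{OPT}$. The algorithm uses $O(N)$ processors, and with probability at least $1-1/n$ it stops in time $O(\log n\cdot\log m\cdot\log nmR)$.*

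*Comment.* It is remarked in [RV98] that the constant can be lowered to $2(1+\epsilon)$, and [BPT11] achieves $1+\epsilon$. The proof above also gives the latter. Fix a rational $\epsilon\in(0,1]$ and let $\gamma=1+\epsilon$. Use the prices $\pi_j=\gamma^j\epsilon\beta/n$. Let $p$ start at or below $\epsilon^2/m$ and reach 1 in $O(\log m)$ phases, growing by a factor of at most $\gamma$ each time. Then (3) holds with $\gamma$ in place of 2. If $u'$ elements remain uncovered after a sweep, this gives

$$E[\text{cost}+\gamma\pi u']\le(\gamma+\epsilon^2)\pi u.$$

Keep a trial if $\text{cost}+\gamma\pi u'\le(\gamma+2\epsilon^2)\pi u$. By Markov's inequality this has probability at least $\epsilon^2/4$, so $q=\lceil4\epsilon^{-2}\ln(nJ)\rceil$ trials suffice, where $J$ is still $O(\log n)$. For these prices, Fact 2.0.1 holds with $\gamma/\epsilon$ in place of the factor 2. Summing the acceptance tests bounds the total cost by

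$$4\epsilon\beta+\gamma(\epsilon+2\epsilon^2)\sum_j\pi_ju_{j+1}\le\big(4\epsilon+\gamma^2(1+2\epsilon)H_k\big)\mathrm{LP}=(1+O(\epsilon))H_k\,\mathrm{LP}.\qquad□$$

## 5. Multicover problems.

Let $r=\max_er_e$, and assume without loss of generality that $m(S,e)\le r_e$. Let $r(e)\ge0$ be the part of the requirement of $e$ that is still unmet, and call $e$ *alive* if $r(e)>0$. Fix an optimal solution $\mathcal C^*$. Since it is feasible, at every moment

$$\sum_{S\in\mathcal C^*\text{ unpicked}}m(S,e)\ge r(e).\tag{4}$$

Following [RV98], let $\beta$ be the least number such that the sets of cost at most $\beta$ form a feasible solution. Then $\beta\le\mathrm{OPT}\le m\beta$. We find $\beta$ by sorting the costs and making $O(\log m)$ feasibility tests.

### 5.1. The same algorithm.

Put $u=\sum_er(e)$ and $k=\max_S\sum_em(S,e)$. Give an unpicked set the gain $g(S)=\sum_e\min\{m(S,e),r(e)\}$, and a picked set the gain 0. Start SWEEP COVER at the price $\beta/\sum_er_e$. The properties used in sections 2–4 persist:

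1. Gains are integers in $[0,k]$ and never increase. Picking $S$ lowers $u$ by exactly $g(S)$, so gains and yields are at most $u$.
2. By (4), inequality (1) holds with $\mathbf x$ the indicator vector of $\mathcal C^*$. Hence (2) holds with OPT in place of LP.
3. An alive element lies in an unpicked set of cost at most $\beta$, which is a candidate once $\pi\ge\beta$. So we may take $J=\lceil\log nr\rceil+1$.

**THEOREM 5.1.** *For multiset multicover,* SWEEP COVER *always returns a solution of cost at most $15H_k\,\mathrm{OPT}$. It uses $O(N)$ processors, and with probability at least $1-1/n$ it stops in time $O(\log nr\cdot\log m\cdot\log nmrR)$. For set multicover, where $k\le n$ and $r\le m$, it is an $\mathrm{RNC}^3$ algorithm with ratio $15H_n$.*

*Remark.* For multisets, OPT cannot be replaced here by the value of the natural relaxation, although [RV98, Theorem 5.1] asserts such a bound for the greedy algorithm. The standard knapsack example shows this (see [CFLP00, KY05]). Take one element of requirement $r$, a set with $r-1$ copies and cost 1, and a set with $r$ copies and cost $r$. Then $k=\mathrm{OPT}=r$, while the relaxation has value at most 2. □

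### 5.2. A ratio independent of the multiplicities.

Theorem 5.2 of [RV98] states the ratio $128H_n$ for multiset multicover. The accounting given there yields $128H_k$, and $k$ may greatly exceed $n$. We now obtain the stated form as well, by changing the gain.

We measure each multiplicity against the unmet requirement, as in the knapsack-cover inequalities [CFLP00]. Kolliopoulos and Young [KY05] used these to obtain the ratio $O(\log n)$ sequentially. We also let the measurements accumulate, as in the primal-dual algorithm of Carnes and Shmoys [CS15].

A trial at price $\pi$ now consists of $T=\max\{1,\lceil\log r\rceil\}$ successive sweeps, with $\ell=\lceil\log mT\rceil$. Let $u$ be the number of elements alive at its start. Let $\rho_t(e)$ be the value of $r(e)$ before sweep $t$, and $\rho_{T+1}(e)$ its final value. If $\rho_t(e)>0$, let $a_t(S,e)$ be $\min\{1,m(S,e)/\rho_t(e)\}$, rounded down to a power of 2 when it is nonzero. The rounding keeps the numbers short. During sweep $t$, the gain is

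$$g(S)=\frac1T\sum_{e\text{ currently alive}}\ \sum_{s\le t}a_s(S,e).$$

It lies in $[0,u]$ and does not increase within a sweep.

**LEMMA 5.2.1.** *A trial has expected cost at most $5\pi u$, and it always leaves at most $4\,\mathrm{OPT}/\pi$ elements alive.*

*Proof.* Fix $s$ and an element $e$ alive before sweep $s$. Consider the sets added from sweep $s$ onward while $e$ is alive. All but the last together hold fewer than $\rho_s(e)$ copies of $e$, so the values $a_s(S,e)$ of all these sets sum to at most 2. The $T$ yields therefore total at most $2u$. Applying Lemma 3.0.1 to each sweep bounds the expected cost by $4\pi u+Tm2^{-\ell}\pi u\le5\pi u$.

Let $A$ be the set of elements alive at the end. Let $t(S)$ be the last sweep after which $S$ is still unpicked, or 0 if there is none. Since no sweep leaves a candidate,

$$c_S\ge\frac\pi T\sum_{e\in A}\ \sum_{t\le t(S)}a_t(S,e).$$

Sum this over $S\in\mathcal C^*$. By (4), the sets of $\mathcal C^*$ with $t(S)\ge t$ hold at least $\rho_{t+1}(e)$ copies of $e$. Hence

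$$\mathrm{OPT}\ge\frac\pi2\sum_{e\in A}\frac1T\sum_{t=1}^T\frac{\rho_{t+1}(e)}{\rho_t(e)}.$$

For $e\in A$, the $T$ ratios have product at least $1/r\ge2^{-T}$, so their arithmetic mean is at least $1/2$. Thus $\mathrm{OPT}\ge\pi|A|/4$. □

Run Figure 1 with these trials, the prices $\pi_j=2^j\beta/n$, and the budget $6\pi u$. A trial again passes with probability at least $1/6$. No element survives a price above $4m\beta$, so $J=O(\log nm)$. Fact 2.0.1, with $v_j=u_{j+1}\le n$ and $c=4\,\mathrm{OPT}$, bounds the total cost by

$$6\sum_j\pi_ju_j\le6\beta+12\sum_j\pi_ju_{j+1}\le6\beta+96H_n\,\mathrm{OPT}.\tag{5}$$

If no iteration is repeated, there are at most $JT(\ell+1)=O(\log^3nmr)$ consecutive phases. The sums $\sum_{s\le t}a_s(S,e)$ are updated once per sweep, and a phase is implemented as before.

**THEOREM 5.2.** *Multiset multicover can be approximated within $102H_n$ on every run, using $O(N)$ processors. With probability at least $1-1/n$, the time is $O(\log^4nmr)$ on the PRAM and $O(\log^3nmr\cdot\log nmrR)$ at the bit level.*

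## 6. Covering integer programs.

Index the $m$ columns by $S$ and the $n$ rows by $e$. Now $N$ counts the nonzero entries of $M$, and $R$ bounds the bit length of all the data. We may assume that every $r_e$ is positive. Replacing $M(S,e)$ by $\min\{1,M(S,e)/r_e\}$ and $r_e$ by 1 does not change the integer solutions. Let $\mathbf x$ be an optimal fractional solution of this normalized program, and let LP be its value.

The estimate $\beta=\max_e\min_Sc_S/M(S,e)$ of [RV98] satisfies $\beta\le\mathrm{LP}\le n\beta$, because the inner minimum is the fractional cost of satisfying row $e$ alone. Round the nonzero entries down to powers of 2, and call the resulting entries $a(S,e)$. Then $\sum_Sa(S,e)x_S\ge1/2$ for every $e$. Given the current integer vector $\mathbf z$, call row $e$ *alive* if $\sum_Sa(S,e)z_S<1$, and let $u$ count the alive rows. When $u=0$, the vector $\mathbf z$ is feasible.

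As in [RV98], cheap columns are bought in bulk. At price $\pi$, let $b_S=1$ if $c_S>\pi$. Otherwise let $b_S$ be the largest power of 2 with $b_Sc_S\le\pi$. A *bundle* of $S$ raises $z_S$ by $b_S$ and costs $b_Sc_S>\pi/2$. Its gain is

$$\sum_{e\text{ alive}}\min\{1,b_Sa(S,e)\}.$$

A trial is one sweep whose sets are $12n$ fresh bundles of each column, with $\ell=\lceil\log12nm\rceil$.

**LEMMA 6.0.1.** *A trial has expected cost at most $5\pi u$. If it spends at most $6\pi u$, it leaves at most $2\,\mathrm{LP}/\pi$ rows alive.*

*Proof.* Among the bundles added while a row is alive, the last receives at most 1 from that row, and the others together receive less than 1. So the yield is at most $2u$, and Lemma 3.0.1 gives the first claim.

A trial that spends at most $6\pi u$ picks fewer than $12n$ bundles. Every column therefore has an unpicked bundle, which is not a candidate:

$$\pi\sum_{e\text{ alive}}\min\{1,b_Sa(S,e)\}<b_Sc_S.$$

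No term here is truncated. For $b_S=1$ this is because $a(S,e)\le1$. For $b_S>1$ we have $b_Sc_S\le\pi$, so the whole sum is less than 1. Thus $\pi\sum_{e\text{ alive}}a(S,e)<c_S$. Multiplying by $2x_S$ and summing over $S$ gives the second claim. □

Run Figure 1 with these trials, the prices $\pi_j=2^j\beta/n$, and the budget $6\pi u$. A trial passes with probability at least $1/6$. No row survives a price above $2n\beta$, so $J=O(\log n)$. Calculation (5), with $2\,\mathrm{LP}$ in place of $4\,\mathrm{OPT}$, bounds the cost by $6\beta+48H_n\,\mathrm{LP}$. Each phase of a trial takes $O(nN)$ operations. We obtain the following strengthening of [RV98, Theorem 6.1], which gives an $\mathrm{RNC}^4$ algorithm with $O(n^2N)$ processors.

**THEOREM 6.1.** *Covering integer programs, without upper bounds on the variables, have an $\mathrm{RNC}^3$ algorithm whose output always costs at most $54H_n\,\mathrm{LP}\le54H_n\,\mathrm{OPT}$, where $\mathrm{LP}$ is the value of the normalized relaxation. It uses $O(nN)$ processors, and with probability at least $1-1/n$ it stops in time $O(\log n\cdot\log nm\cdot\log nmR)$.*
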